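\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{float}

\DeclareMathOperator*{\E}{\mathbb{E}}
\let\Pr\relax
\DeclareMathOperator*{\Pr}{\mathbb{P}}
\newcommand{\bv}[1]{\mathbf{#1}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Pull}{\mathsf{Pull}}
\newcommand{\Push}{\mathsf{Push}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\begin{document}
\title{Ant-Inspired Graph Reconstruction via Lazy Random Walks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ants gauge how crowded their surroundings are from how often they meet. Musco, Su, and Lynch proved that this works for anonymous agents walking randomly on a grid. We show that, in a dense enough population, such encounters reveal the entire environment.

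Let $n+1$ agents perform independent lazy random walks, with holding probability $2/3$, on an unknown connected graph with $A$ nodes. An agent knows an upper bound on $A$ and $n$. In each round it learns only whether it moved and how many others share its node. It senses no labels, degrees, directions, or identities. We prove that if the density $n/A$ exceeds a (very large) universal constant, the agent can reconstruct the graph up to isomorphism, whatever the graph is. This is tight up to the constant: below another constant density, there are non-isomorphic $6$-regular graphs on which the agent's observations have exactly the same distribution. For planar graphs, $O(\log^2 A)$ agents suffice.

Reconstruction is necessarily slow. In the worst case it takes $2^{\Omega(A^2)}$ rounds with any subexponential population. Our general time bound is doubly exponential. It improves to exponential in a polynomial on bounded degree graphs at constant density, and on all graphs once $n$ is a large enough multiple of $A^2$.
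\end{abstract}

\section{Introduction}\label{sec:intro}

An ant in a dark nest learns much of what it knows by running into other ants. The frequency of these contacts tells it how crowded an area is, and colonies base decisions such as the choice of a new home on this signal \cite{gordon,pratt}.

Musco, Su, and Lynch \cite{msl} gave this behavior a theoretical foundation. They showed that an anonymous agent walking randomly on a grid can estimate the population density from its encounter rate almost as accurately as from independent samples. They also used collisions to estimate the size of an unknown network, and asked what is gained by using more information than the rate. Behind these results lies a basic question: \emph{how much can be learned from encounters at all?}

\subsection{Mapping a Graph from Encounters}

We place the agents on an arbitrary unknown graph and keep the sensing model of \cite{msl}: in each round an agent sees the number of other agents at its node. The most it could hope to learn is the number of agents and the graph itself, up to isomorphism.

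There are good reasons to expect much less. The agent cannot recognize a node, choose an edge, retrace a step, or leave a mark. Its only landmarks are the other agents, which are indistinguishable and move as fast as it does. An observer who sits at one node and records the visits of a random walk learns some eigenvalues, but cannot determine the graph even if it is a tree \cite{bat}.

\subsection{Our Contributions}

We show that encounters determine the graph, and we find the required population up to a constant factor. Suppose that $n+1$ agents perform lazy random walks with holding probability $2/3$ on a connected graph with $A$ nodes. Each agent remembers the rounds in which it moved and knows a bound $N\ge \max(A,n)$.

If the density $d=n/A$ is at least a universal constant, then a single agent can recover $n$ and the graph from its own collision counts (Theorem \ref{thm:main}). This holds for every graph and every initial placement. Below another universal constant it can be impossible, even with unlimited time (Theorem \ref{thm:lower}). So the number of agents needed to map all graphs with $A$ nodes is $\Theta(A)$. On planar graphs, which include all connected regions of the square lattice, $O(\log^2A)$ agents suffice (Theorem \ref{thm:planar}).

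These results concern information, and are not a proposal for how real ants behave. Our general algorithm takes $2^{2^{O(N)}}$ rounds. For maximum degree $\Delta$ and density at least a constant times $\min(\Delta^2,A)$, we reduce this to $2^{N^{O(1)}}$ (Theorem \ref{thm:fast}). Exponential time cannot be avoided: some $6$-regular graphs require $2^{\Omega(A^2)}$ rounds whenever $n=2^{o(A)}$ (Theorem \ref{thm:lower}).

Technically, the main step is to \emph{rewind} the other agents. We show that their motion can be cancelled exactly by taking signed combinations of the moments of the collision counts (Lemma \ref{lem:rewind}). The same combinations can simulate moving agents to chosen places. In effect, the crowd becomes a supply of identical markers. Giving each node a pile of a different size would use $\Theta(A^2)$ markers. To use only $O(A)$, we show that a random coloring with constantly many colors breaks any graph into small pieces that can be checked one at a time (Lemma \ref{lem:color}).

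Earlier work on inference from returns and collisions recovers particular parameters: density \cite{msl}, size and mixing time \cite{katzir,bop}, eigenvalues \cite{bat}, and the number of walkers \cite{bk}. Methods that recover a general graph give the observer some fixed reference, such as the ability to recognize visited nodes \cite{mz}, or a pebble together with distinguishable edges \cite{dudek,bender}. Closest to our work is a recent theorem of Nguyen \cite{nguyen}, which answers a question of \cite{bat}. There a walker sees a fixed random coloring of the nodes, and reconstruction succeeds with high probability on all graphs exactly when the number of colors grows faster than $A^{4/3}$. Our observer sees nothing that stays in place, and on a regular graph at constant density its observations have constant mean. We know of no earlier result that recovers arbitrary graphs from anonymous collision counts, with any number of agents.

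\subsection{Road Map}
Section \ref{sec:model} defines the model. Section \ref{sec:main} proves that constant density suffices on every graph. Section \ref{sec:special} gives better bounds for bounded degree and planar graphs. Section \ref{sec:lower} proves the lower bounds, and Section \ref{sec:future} lists open questions.

\section{Theoretical Model for Mapping}\label{sec:model}

Let $G=(V,E)$ be a connected simple graph with $A\ge2$ nodes and adjacency matrix $M$. Let $W(u,v)=M(u,v)/\deg(u)$ be its random walk matrix, and $\pi(v)=\deg(v)/2|E|$ its stationary distribution.

There are $n+1$ agents, which move in synchronous rounds. In each round, each agent independently stays where it is with probability $2/3$, and otherwise steps to a uniformly random neighbor. Its transition matrix is
$$P=\tfrac23I+\tfrac13W.$$
This matrix is reversible and its eigenvalues lie in $[1/3,1]$.

We follow one agent $a$. In round $r$ it observes a bit $b_r$, which is $1$ if it moved, and the number $Y_r=count(position)$ of other agents at its node at the end of the round. The sequence of pairs $(b_r,Y_r)$ is its \emph{record}. We write $\R_t(G,n)$ for the distribution of the first $t$ rounds of the record when all agents start independently from $\pi$.

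\subsection{The Mapping Problem}
Agent $a$ is given $N\ge\max(A,n)$ and $\delta\in(0,1)$. It \emph{maps} $G$ if, with probability at least $1-\delta$, it outputs $n$ and a graph isomorphic to $G$. Our upper bounds allow any initial placement. Our lower bounds hold for the stationary one.

\subsection{Why Agents Must Pause}
The random walks of \cite{msl} move in every round. With such walks, mapping is impossible at any density. Indeed, suppose that two connected non-bipartite graphs have isomorphic bipartite double covers. Then there are bijections $\phi_0,\phi_1$ between their nodes such that $u\sim v$ if and only if $\phi_0(u)\sim\phi_1(v)$. Applying $\phi_{r \bmod 2}$ in round $r$ carries walks on one graph to walks on the other and preserves all collisions. The Petersen graph has such a non-isomorphic partner \cite{ip}. So some laziness is needed. We use holding probability $2/3$ because it makes $P$ invertible.

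\section{Random-Walk-Based Mapping}\label{sec:main}

The algorithm tabulates records of a fixed length $t$ and looks for a graph that explains their frequencies. It does not change how the agent walks, so all agents can run it at once. Below, $c_0$ is a sufficiently large constant.

\begin{algorithm}[H]
\caption{Random-Walk-Based Mapping}\label{alg}
{\bf input}: bound $N$, failure probability $\delta$, window length $t$
\begin{algorithmic}
\State $\eta:=(3\cdot (N^2)!)^{-(N+1)(t+1)}$
\For{$i=1,\dots,\lceil128\eta^{-2}\ln(2(2N+2)^t/\delta)\rceil$}
\State Walk for $\lceil c_0N^3\log(N/\eta)\rceil$ rounds. \Comment{Burn-in.}
\State Walk for $t$ rounds and store their record.
\EndFor
\State \Return any connected $G'$ with at most $N$ nodes and any $n'\le N$ such that every record's probability under $\R_t(G',n')$ is within $\eta/4$ of its observed frequency.
\end{algorithmic}
\end{algorithm}

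\subsection{Random-Walk-Based Mapping Analysis}

\begin{theorem}[Constant Density Suffices]\label{thm:main}
There is a constant $c_1$ such that, for every connected graph $G$ with $A$ nodes and every $n\ge c_1A$, Algorithm \ref{alg} with $t=2N4^N$ maps $G$. It uses $2^{2^{O(N)}}\log(2/\delta)$ rounds.
\end{theorem}

The proof has four steps, which we combine in Section \ref{sec:finish}.
\begin{enumerate}
\item Lemma \ref{lem:stat} reduces the theorem to showing that no other graph has the same record distribution.
\item Lemma \ref{lem:rewind} shows that this distribution determines the values of certain matrix products, in which the other agents no longer drift.
\item Lemma \ref{lem:marker} uses these products to evaluate formulas on colorings of the graph. A formula with $q$ colors and $k$ nested quantifiers needs $O(qA+qk^2)$ agents.
\item Lemma \ref{lem:color} shows that every graph can be identified with $q=O(1)$ and $k=O(\sqrt A)$.
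\end{enumerate}

\subsection{From Distinct Records to Accurate Mapping}

\begin{lemma}[Distinct Records Suffice]\label{lem:stat}
Let $G'$ range over the connected graphs with at most $N$ nodes that are not isomorphic to $G$.
\begin{enumerate}
\item[(a)] If $\R_t(G,n)\ne\R_t(G',n)$ for all $G'$, then Algorithm \ref{alg} maps $G$ in $2^{tN^{O(1)}}\log(2/\delta)$ rounds.
\item[(b)] If $\R_t(G,n)\ne\R_t(G',n)$ for some $t$, then this holds for $t=2N4^N$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The spectral gap of $P$ is $\Omega(N^{-3})$ \cite{lovasz}. So, conditioned on everything before its burn-in, each stored record has a distribution within $\eta/8$ of $\R_t(G,n)$. There are at most $(2N+2)^t$ records. By Azuma's inequality and a union bound, with probability at least $1-\delta$ all frequencies are within $\eta/4$ of their probabilities under $\R_t(G,n)$.

In this case $(G,n)$ is a valid output, and the probabilities of any valid output $(G',n')$ are within $\eta/2$ of the true ones. All of these probabilities are integer multiples of $\eta$, so $\R_t(G',n')=\R_t(G,n)$. The largest possible value of $Y_1$ gives $n'=n$, and the hypothesis gives $G'\cong G$.

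(b) This is the usual dimension argument for probabilistic automata \cite{paz}. Describe a configuration by the position of $a$ and the number of other agents at each node. Each graph has at most $N4^N$ configurations. To a record, associate the vector listing, for each configuration of each graph, the probability of seeing that record and ending there. Appending a symbol acts linearly on this vector. So the span of the vectors of records of length at most $i$ grows strictly with $i$ until it becomes constant, which happens by $i=2N4^N$. The difference between a record's probabilities in the two graphs is a linear function of its vector. If it vanishes up to this length, it vanishes always.
\end{proof}

\subsection{Rewinding the Other Agents}

In this subsection and the next, fix $n\le N$ and two connected graphs $G,G'$ with at most $N$ nodes. We make each definition for $G$ and understand it for $G'$ as well.

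Consider matrices indexed by $V^{n+1}$, where the first coordinate is the position of $a$. They act on row vectors, so products are read from left to right. Let
$$\bv W=W\otimes I^{\otimes n},\qquad \bv T=I\otimes P^{\otimes n},\qquad \mu=\pi^{\otimes(n+1)}.$$
Thus $\bv W$ moves $a$, while $\bv T$ advances the other agents by one round. These two matrices commute. Let $\bv C$ be the diagonal matrix that gives the number of other agents at $a$'s node, and define
$$\bv C_r=\bv T^r\,\bv C\,\bv T^{-r}\qquad\text{for all } r\in\mathbb Z.$$

A \emph{program of length $\ell$} is a real noncommutative polynomial $X$ of degree at most $\ell$ in the symbols $\bv W$ and $\bv C_r$. Its \emph{value} on $G$ is $\mu X\bv 1$. A program may use the indices $r$ in any order. For example, a monomial in $\bv W$ and $\bv C_0$ describes a walk through a crowd that stands still. The agent cannot perform that experiment, but its record determines the outcome.

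\begin{lemma}[Rewinding]\label{lem:rewind}
If $\R_t(G,n)=\R_t(G',n)$ for $t=2N^2\ell$, then every program of length $\ell$ has the same value on $G$ and $G'$.
\end{lemma}
\begin{proof}
First consider products whose indices increase. For $b,e\in\{0,1\}^t$, since $\bv T$ commutes with $\bv W$ and $\bv T^{-t}\bv1=\bv1$,
\begin{equation}\label{eq:moment}
\mu\prod_{r=1}^t\left(\bv W^{b_r}\bv C_r^{e_r}\right)\bv1
=\mu\prod_{r=1}^t\left(\bv W^{b_r}\bv T\bv C^{e_r}\right)\bv1
=\E\left[\prod_{r=1}^tY_r^{e_r}\,\Big|\,b_1,\dots,b_t\right].
\end{equation}
The right side is determined by $\R_t$.

We reduce all other products to this case. Let $\Phi$ be the invertible linear map $Z\mapsto PZP^{-1}$ on $A\times A$ matrices. Let $E_w$ be the matrix whose only nonzero entry is a $1$ in position $(w,w)$. The matrix $\bv C_r$ does not move $a$. On the block where $a$ is at $w$, it equals
\begin{equation}\label{eq:onebody}
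\sum_{j=1}^n I^{\otimes(j-1)}\otimes\Phi^r(E_w)\otimes I^{\otimes(n-j)}.
\end{equation}
Let $\psi(z)$ be the product of the characteristic polynomials of $\Phi$ for the two graphs. It has degree $R\le2N^2$, and $\psi(0)\neq0$. So $z$ is invertible modulo $\psi$, and any $R$ consecutive powers of $z$ form a basis modulo $\psi$. By the Cayley--Hamilton theorem and \eqref{eq:onebody}, for all integers $r$ and $j$, the matrix $\bv C_r$ is a linear combination of $\bv C_{j+1},\dots,\bv C_{j+R}$. The coefficients are the same in both graphs.

Now take a monomial with at most $\ell$ letters, and assign rounds $(i-1)R+1,\dots,iR$ to its $i$th letter. Expand each letter $\bv C_r$ in terms of the rounds assigned to it. Place each letter $\bv W$ in the first of its rounds. This writes the monomial as a combination of products of the form \eqref{eq:moment}, with the same coefficients in both graphs.
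\end{proof}

\subsection{Using the Other Agents as Markers}

A \emph{coloring} is any map $\chi:V\to\{0,\dots,q-1\}$. An \emph{expression} is built from real constants and the atoms $[x=y]$, $M(x,y)$, and $[\chi(x)=g]$, using addition, multiplication, and summation $\sum_x$ over all nodes. Brackets denote indicators. The \emph{depth} of an expression is the largest number of nested summations. Its \emph{degree} is $0$ for constants and $1$ for atoms. Degree takes the maximum under addition, adds under multiplication, and increases by $1$ under summation.

\begin{lemma}[Marker Simulation]\label{lem:marker}
Let $f$ be an expression without free variables, with $q$ colors, depth $k$, and degree $\ell\geq1$. Suppose that $f\ge0$ on all colorings of $G$, that $f>0$ on some coloring $\chi^*$ of $G$, and that $f=0$ on all colorings of $G'$. If
\begin{equation}\label{eq:budget}
n>2(q-1)A+2(q+1)(k+1)^2,
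\end{equation}
then $\R_t(G,n)\ne\R_t(G',n)$ for some $t\le\ell N^{O(1)}$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:rewind}, it suffices to build a program of length $\ell N^{O(1)}$ whose value is positive on $G$ and zero on $G'$. All the programs below work in both graphs simultaneously.

Programs commute with permutations of the other agents. So we may track only the state $(w,s)$, where $w$ is the position of $a$ and $s(v)$ is the number of other agents at $v$. A program sends a state to a weighted sum of states.

\paragraph{Basic operations.} Each of the following is a program of length $O(N)$.
\begin{itemize}
\item For $S\subseteq\{0,\dots,n\}$, the test $\Pi_S$ keeps a state if $s(w)\in S$ and discards it otherwise. It is a polynomial in $\bv C_0$. We write $\Pi_i$ for $\Pi_{\{i\}}$.
\item The jump $\bv J$ sends $(w,s)$ to each $(w',s)$ with weight $\pi(w')$. It is $p(\bv W)$, where $p(1)=1$ and $p$ vanishes on all other eigenvalues of $W$ in both graphs.
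\item $\Pull=\sum_i\Pi_i\bv C_N\Pi_{i+1}$ moves one agent to $w$ from some other node $y$. By \eqref{eq:onebody}, the choice $y$ has weight $s(y)P^N(y,w)P^{-N}(w,w)$.
\item $\Push=\sum_i\Pi_i\bv C_{-N}\Pi_{i-1}$ moves one agent from $w$ to some other node $y$. The choice $y$ has weight $s(w)P^{-N}(w,w)P^N(w,y)$.
\end{itemize}
All entries of $P^N$ are positive, because the walk is lazy and the graph is connected. The diagonal entries of $P^{-N}$ are positive, because $P$ is reversible with positive eigenvalues.

\paragraph{Stored states.} A \emph{stored state} consists of distinct nodes $x_0,\dots,x_j$, with $j\le k$, and a coloring $\chi$ whose values outside $x_0$ sum to at most $(q-1)A$. We call $x_0$ \emph{home}. The color of home is always taken to be $\chi^*(v^*)$, for one fixed node $v^*$ of $G$.

We encode a stored state by placing $\chi(x_i)+(q+1)i$ agents at $x_i$ for $1\le i\le j$, and $\chi(v)$ agents at each unlisted node $v$. Agent $a$ and all remaining agents are at home. By \eqref{eq:budget}, tests can recognize these nodes. Home has count above $n/2$, node $x_i$ has count in $[(q+1)i,(q+1)i+q]$, and unlisted nodes have count below $q$. This remains true if one extra agent is moved from home to some $x_i$.

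For a set $S$, a program $X$, and an integer $m$, define the \emph{errand}
$$\sum_{i\,:\ i>n/2,\ i-m>n/2}\Pi_i\;\bv J\;\Pi_S\;X\;\bv J\;\Pi_{i-m}.$$
Here $a$ jumps to a node with count in $S$, runs $X$, jumps home, and checks that home has lost exactly $m$ agents. If $X=\Pull^m$, this check keeps only the outcome in which all $m$ agents came from home. If $X=\Push^m$ and we check for a loss of $-m$, it keeps only the outcome in which all went home. We always pair pulls and pushes with these checks, and otherwise take $m=0$. In every use below, home keeps more than $n/2$ agents.

\paragraph{Reading a stored state.} Call a function of the stored state \emph{readable} if a program of length $N^{O(1)}$ sends each stored state to itself, with that function as the weight. Given a constant number of readable functions, each taking $N^{O(1)}$ values over the two graphs, any function of them is readable by polynomial interpolation. We use this a constant number of times. Each function involved depends on a constant number of nodes and counts, and so takes $N^{O(1)}$ values.

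The program $\bv C_0$ reads $s(x_0)$, and a jump followed by the test for home reads $\pi(x_0)$. An errand to $x_i$ with $X=I$ has weight $\pi(x_i)\pi(x_0)$. With $X=\bv C_0$, the weight gains a factor $s(x_i)$. If $X$ is $\bv W$ followed by the test for $x_{i'}$, it instead gains a factor $W(x_i,x_{i'})$. So $\pi(x_i)$, $s(x_i)$, and all atoms on $x_0,\dots,x_j$ are readable.

An errand to $x_i$ with $X=\Pull$, followed by one with $X=\Push$, restores the state. Its weight is
$$\pi(x_0)^2\pi(x_i)^2\,s(x_0)\,(s(x_i)+1)\,\gamma(x_i),\qquad\text{where }\gamma(x)=P^N(x_0,x)\,P^{-N}(x,x)^2\,P^N(x,x_0)>0.$$
So $\gamma(x_i)$ is readable too.

\paragraph{Evaluating expressions.} Let $g$ be an expression of depth at most $k-j$ whose free variables are assigned to nodes among $x_0,\dots,x_j$. We show by induction on $g$ that some program $X_g$ of length $\deg(g)N^{O(1)}$ multiplies each stored state by the value of $g$. Constants are immediate and atoms were handled above. Addition and multiplication of expressions become addition and multiplication of programs.

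Suppose that $g=\sum_xh$. The terms with $x\in\{x_0,\dots,x_j\}$ are covered by induction. For the others, let $m=(q+1)(j+1)$. Let $\mathsf{Put}$ be the errand to an unlisted node with $X=\Pull^m$. It sends a stored state to each of its extensions by a new node $x_{j+1}$. Let $\mathsf{Take}$ be the errand to $x_{j+1}$ with $X=\Push^m$. It sends each extension back. The product of the two weights is
$$\lambda=\pi(x_0)^2\,\pi(x_{j+1})^2\,\gamma(x_{j+1})^m\prod_{i=1}^m\big(s(x_0)+i\big)\big(s(x_{j+1})+1-i\big)>0,$$
where the counts refer to the extended state. So $1/\lambda$ is readable, by a program $X_{1/\lambda}$. The program $\mathsf{Put}\cdot X_h\cdot X_{1/\lambda}\cdot\mathsf{Take}$ multiplies the original state by the sum of $h$ over unlisted nodes. It is longer than $X_h$ by $N^{O(1)}$, which completes the induction.

\paragraph{Choosing the coloring.} Begin with $\Pi_n$, which keeps the states in which all agents are together. For each node $v\ne v^*$ of $G$ with $\chi^*(v)>0$, run an errand to a node of count $0$ with $X=\Pull^{\chi^*(v)}$. Finish with $X_f$. In either graph, the value of this program is a nonnegative combination of values of $f$ on colorings of that graph. In $G$, the coloring $\chi^*$ has a positive coefficient. So the value is positive on $G$ and zero on $G'$.
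\end{proof}

It is often easier to use \emph{counting logic}. Its formulas are built from the same atoms using Boolean connectives and the quantifiers ``there are at least $m$ nodes $x$ such that.'' Depth is the largest number of nested quantifiers. A sentence \emph{identifies} a colored graph if it holds there and in no non-isomorphic colored graph.

\begin{corollary}[From Sentences to Maps]\label{cor:logic}
Suppose that a sentence of depth $k$ identifies some coloring of $G$ with $q$ colors, and that \eqref{eq:budget} holds. Then Algorithm \ref{alg} with $t=2N4^N$ maps $G$.
\end{corollary}
\begin{proof}
On graphs with at most $N$ nodes, a counting quantifier is a polynomial applied to a sum with values in $\{0,\dots,N\}$. So the truth value of the sentence is an expression of depth at most $k$. It vanishes on all colorings of any such $G'\not\cong G$. Apply Lemma \ref{lem:marker}, and then both parts of Lemma \ref{lem:stat}.
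\end{proof}

\subsection{A Coloring Bound}

\begin{lemma}[Coloring Bound]\label{lem:color}
There is a constant $q$ such that every graph with $A$ nodes has a coloring with $q$ colors that is identified by a sentence of depth $O(\sqrt A)$.
\end{lemma}

\noindent\textbf{Lemma \ref{lem:color} Proof Outline.} We color at random and group the nodes by the colors around them.
\begin{enumerate}
\item Claim \ref{clm:reach} shows that the ambiguity within a small group can spread to only a few other nodes.
\item Claim \ref{clm:types} shows that large groups can be confined to small pieces that are attached to the rest of the graph in a uniform way.
\item On the remaining nodes, color refinement then stops quickly and also leaves small pieces. The sentence lists the pieces.
\end{enumerate}
Splitting a refined partition into uniformly attached pieces is a classical tool in isomorphism testing \cite{goldberg}. The union bound in Claim \ref{clm:reach} is in the spirit of Beck's shattering argument \cite{beck}.

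\medskip
Set $\Lambda=A^{1/24}$ and $K=74$. The color of $x$ is a pair $(\xi(x),\xi'(x))$ of vectors in $\{\pm1\}^{3K}$, with all signs independent and uniform. So $q=2^{6K}$. By Erd\H{o}s's Littlewood--Offord inequality \cite{erdos}, a sum of $m\ge1$ independent signs with nonzero real coefficients takes any given value with probability at most
$$\binom m{\lfloor m/2\rfloor}2^{-m}\le\min(1/2,m^{-1/2})\le(2m)^{-1/3}.$$
Applying this to each coordinate, for any nonempty $F\subseteq V$, nonzero reals $\alpha_x$, and vector $z$,
\begin{equation}\label{eq:lo}
\Pr\Big[\sum_{x\in F}\alpha_x\xi(x)=z\Big]\le(2|F|)^{-K}.
\end{equation}

Define
$$\sigma(u)=\sum_xM(u,x)\xi(x),\qquad D(u,v)=\{x:M(u,x)\ne M(v,x)\}.$$
A \emph{cell} is a set of at least two nodes on which $\sigma$ is constant. For $C\subseteq V$, let $\partial C$ be the set of nodes adjacent to some but not all of $C$. A \emph{route} is a sequence of cells $C_0,\dots,C_\ell$ with
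$$C_{i+1}\subseteq\partial C_i\setminus\bigcup_{j<i}\partial C_j\qquad\text{for all }i<\ell.$$

\begin{claim}[Routes Reach Few Nodes]\label{clm:reach}
We can fix $\xi$ so that:
\begin{enumerate}
\item[(a)] $|D(u,v)|\le\Lambda$ whenever $\sigma(u)=\sigma(v)$;
\item[(b)] for every cell $C_0$, the routes starting at $C_0$ together contain at most $2\Lambda^2|C_0|^2$ nodes.
\end{enumerate}
\end{claim}
\begin{proof}
A \emph{chain} is a sequence $p_0,\dots,p_\ell$ of two-element sets of nodes such that
$$p_{i+1}\subseteq F_i:=D(p_i)\setminus\bigcup_{j<i}D(p_j)\qquad\text{for all }i<\ell.$$
Its weight is $\omega=\prod_{i<\ell}2|F_i|$. These notions do not depend on the coloring. There are at most $|F_i|^2/2$ choices for $p_{i+1}$. So, summing over all chains with a given start,
\begin{equation}\label{eq:kraft}
\sum\omega^{-2}\le\sum_{\ell\ge0}8^{-\ell}\le2.
\end{equation}

Call a chain \emph{balanced} if $\sigma$ is constant on each of $p_0,\dots,p_{\ell-1}$. Reveal $\xi$ on the disjoint sets $F_0,F_1,\dots$ in order. The condition on $p_i$ is decided when $F_i$ is revealed. By \eqref{eq:lo}, it holds with conditional probability at most $(2|F_i|)^{-K}$. So a chain is balanced with probability at most $\omega^{-K}$. By \eqref{eq:kraft}, some chain of weight above $\Lambda$ is balanced with probability at most $A^2\Lambda^{2-K}=1/A$. Fix $\xi$ so that this does not happen.

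Chains with $\ell=1$ give (a), which is trivial when $|D(u,v)|\le1$. Also, by \eqref{eq:kraft}, each pair starts at most $2\Lambda^2$ balanced chains.

For (b), take a route and any pair $p_\ell\subseteq C_\ell$. We choose pairs $p_i\subseteq C_i$ going backwards. Let $p_{i+1}=\{x,y\}$. Both $M(\cdot,x)$ and $M(\cdot,y)$ are nonconstant on $C_i$. The pairs on which the first function differs form a complete bipartite graph spanning $C_i$. This graph is connected, so the second function differs on one of its edges. Take that edge as $p_i$. Then $p_{i+1}\subseteq D(p_i)$. Since $D(p_j)\subseteq\partial C_j$ for all $j$, the result is a balanced chain.

So every node on a route from $C_0$ lies in the last pair of a balanced chain starting inside $C_0$. There are at most $\Lambda^2|C_0|^2$ such chains.
\end{proof}

A set or relation is \emph{definable at depth $k$} if some formula of depth $k$ picks it out in our colored graph. We require nothing about how the formula behaves on other graphs.

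\begin{claim}[Isolating Large Groups]\label{clm:types}
We can fix $\xi'$, a partition of $V$ into \emph{types}, a union of types $V_0$, and a partition of $V_0$ into \emph{pieces} of at most $\Lambda$ nodes, so that:
\begin{enumerate}
\item[(a)] the color and $\sigma$ are constant on each type;
\item[(b)] if $u\in V_0$ and $v$ is outside the piece of $u$, then $M(u,v)$ is determined by their types;
\item[(c)] each type outside $V_0$ has $O(\Lambda^5)$ nodes;
\item[(d)] each type, and the relation of lying in the same piece, is definable at depth $O(\log A)$.
\end{enumerate}
\end{claim}
\begin{proof}
Call the level sets of $\sigma$ \emph{groups}. A group is \emph{large} if it has at least $10\Lambda$ nodes, and \emph{small} otherwise. Let $U$ be the union of the large groups.

\paragraph{A sparse graph on $U$.} Let $Q,Q'$ be large groups, possibly equal, and let $\theta(x)$ be the fraction of $Q$ adjacent to $x$. By Claim \ref{clm:reach}(a), $\theta$ varies by at most $1/10$ on $Q'$. Averaging $|D(u,v)|\le\Lambda$ over $u,v\in Q$ gives $\sum_x2\theta(x)(1-\theta(x))\le\Lambda$. Hence $\min(\theta(x),1-\theta(x))\le1/10$ for some $x\in Q'$. So either $\theta\le1/5$ on all of $Q'$, or $\theta\ge4/5$ on all of $Q'$. Set $\beta(Q,Q')$ to $0$ or $1$ accordingly. This is the majority value of $M$ on $Q\times Q'$, so $\beta$ is symmetric.

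Let $H$ be the graph on $U$ that joins distinct $u\in Q$ and $x\in Q'$ when $M(u,x)\ne\beta(Q,Q')$. Each neighbor of $u$ in $H$ lies in $D(u,v)$ for at least half of the nodes $v\in Q$. So $H$ has maximum degree at most $2\Lambda$.

Let $\rho$ be the distance in $H$, with value $A$ between different components. For $u,v\in U$, define
$$\sigma'(u)=\sum_{x\in U}\rho(u,x)\xi'(x),\qquad D'(u,v)=\{x\in U:\rho(u,x)\ne\rho(v,x)\}.$$
Since $A^2\Lambda^{-K}<1$, by \eqref{eq:lo} we can fix $\xi'$ so that $\sigma'(u)=\sigma'(v)$ implies $|D'(u,v)|\le\Lambda$.

\paragraph{Large components of $H$.} Suppose that the component of $u$ has more than $\Lambda$ nodes. We show that only $O(\Lambda^5)$ nodes $v\ne u$ have $|D'(u,v)|\le\Lambda$.

Such a $v$ must lie in the same component. Let $h=\rho(u,v)$ and $r=\lceil h/2\rceil-1$. The ball of radius $r$ around $u$ is contained in $D'(u,v)$. So it has at most $\Lambda$ nodes, and in particular $h\le2\Lambda$. Let $y$ be the node at distance $r$ from $v$ on a shortest path to $u$. Then $\rho(u,y)\le r+2$. For given $h$, there are thus at most $\Lambda(2\Lambda+1)^2$ choices of $y$. If $v$ and $v'$ give the same $h$ and $y$, then $\rho(v,v')\le2r<h=\rho(u,v')$, so $v'\in D'(u,v)$. Each pair $(h,y)$ therefore comes from at most $\Lambda$ nodes, which gives the bound.

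\paragraph{Types and pieces.} The type of $u$ lists its color, $\sigma(u)$, and its number of neighbors in each small group. For $u\in U$, it also lists $\sigma'(u)$, the size of its component in $H$, and the small groups $Q$ for which this component meets $\partial Q$. The pieces are the components of $H$ that have at most $\Lambda$ nodes and meet no such $\partial Q$. Their union is $V_0$. Part (a) is immediate.

For (b), if $v\in U$, then $u$ and $v$ are not joined in $H$, so $\beta$ gives $M(u,v)$. If $v$ is in a small group, then $u$ is adjacent to all or none of that group, and its type says which.

For (c), we have already bounded the types in small groups and in large components. Any other node outside $V_0$ lies in a component of at most $\Lambda$ nodes that meets $\partial Q$, for a small group $Q$ listed in its type. Since $|\partial Q|\le|Q|\Lambda\le10\Lambda^2$, at most $10\Lambda^3$ nodes have that type.

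For (d), $\sigma(u)$ is determined by the number of neighbors of each color. So the groups and $H$ are definable at depth $1$. Each relation $\rho(u,x)\le r$ is definable at depth $O(\log A)$, by repeatedly quantifying over a midpoint. All the remaining data need only a constant number of further quantifiers.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:color}]
Fix the coloring given by the two claims, and let $V_1=V\setminus V_0$. By Claims \ref{clm:reach}(b) and \ref{clm:types}(c), there is a bound $L=O(\Lambda^{12})=O(\sqrt A)$, with $L\geq\Lambda$, such that the routes from any one cell contained in a type of $V_1$ contain at most $L$ nodes in total.

Run color refinement on $V_1$. That is, let $\mathcal P_0$ be its partition into types, and obtain $\mathcal P_{i+1}$ by splitting the classes of $\mathcal P_i$ according to the number of neighbors in each class of $\mathcal P_i$. Each round adds $1$ to the depth needed to define the classes.

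\paragraph{Refinement stops within $L$ rounds.} Suppose that $C_{i+1}\in\mathcal P_{i+1}$ is split in the next round. Then two of its nodes have different numbers of neighbors in some $C'\in\mathcal P_{i+1}$. Let $C_i\in\mathcal P_i$ contain $C'$. All nodes of $C_{i+1}$ have the same number of neighbors in $C_i$. So $C_i\ne C'$, and this number is neither $0$ nor $|C_i|$. Thus $C_i$ is also split in its next round, and $C_{i+1}\subseteq\partial C_i$.

If $\mathcal P_{m+1}\ne\mathcal P_m$, we obtain in this way distinct cells $C_0,\dots,C_m$, with $C_i\in\mathcal P_i$. For $j<i$, the cell $C_i$ is either contained in $\partial C_j$ or disjoint from it. Draw an arc $j\to i$ in the first case. A shortest path from $0$ to any $i$ is then a route. So these cells contain at most $L$ nodes in total. Any two of them are nested or disjoint, and each has at least two nodes. Hence $m+1\le L-1$.

\paragraph{The final partition has small pieces.} Let $\mathcal P$ be the partition at which refinement stops. Link two distinct classes $C,C'$ if $M$ is nonconstant on $C\times C'$. All nodes of one class have the same number of neighbors in the other. So linked classes are cells with $C'\subseteq\partial C$, while unlinked classes have $C'\cap\partial C=\emptyset$. Shortest paths of links are therefore routes. It follows that each connected component of links contains at most $L$ nodes.

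Take these components as the pieces of $V_1$, and the classes of $\mathcal P$ as its new types. Now all of $V$ is partitioned into pieces of at most $L$ nodes. Adjacency between different pieces is a function of the types. The types and the same-piece relation are definable at depth $O(L+\log A)$.

\paragraph{The sentence.} Using these defining formulas, the sentence states the following.
\begin{itemize}
\item There are $A$ nodes. Each has exactly one type, and has the color of that type.
\item The same-piece relation is an equivalence relation. Adjacency between different pieces is the same function of the types as in $G$.
\item For each typed graph on at most $L$ nodes, the number of nodes whose piece is isomorphic to it is the same as in $G$.
\end{itemize}
Describing a piece takes at most $L+1$ further quantifiers, so the depth is $O(\sqrt A)$. In any model of the sentence, we can match the pieces with those of $G$ by type-preserving isomorphisms. Their union is an isomorphism of colored graphs.
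\end{proof}

\subsection{Correctness at Constant Density}\label{sec:finish}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Lemma \ref{lem:color} gives $q=O(1)$ and $k=O(\sqrt A)$, so the right side of \eqref{eq:budget} is $O(A)$. For large enough $c_1$, Corollary \ref{cor:logic} applies. The number of rounds follows from Lemma \ref{lem:stat}(a).
\end{proof}

\section{Extensions to Special Topologies}\label{sec:special}

Lemma \ref{lem:marker} turns any economical description of a graph into a bound for mapping. Low degree expressions save time, and shallow expressions without colors save agents.

\subsection{Faster Mapping of Bounded Degree Graphs}

\begin{theorem}[Exponential Time Mapping]\label{thm:fast}
There is a constant $c_2$ such that, if $G$ is connected with maximum degree $\Delta$ and $n\ge c_2\min(\Delta^2,A)\cdot A$, then Algorithm \ref{alg} with a suitable $t=N^{O(1)}$ maps $G$ in $2^{N^{O(1)}}\log(2/\delta)$ rounds.
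\end{theorem}
\begin{proof}
Color $G$ greedily with $q\le\min(\Delta^2,A)$ colors so that no node has two neighbors of the same color. Let $\mathrm{ok}$ be the indicator that a colored graph has this property and has exactly $A$ nodes. It is a function of two counts bounded by $N^3$. So, on graphs with at most $N$ nodes, it is an expression of depth $3$ and degree $O(N^3)$.

Fix a root of $G$ and a path from it to each node $u$. Let $\mathrm{walk}_u(x,y)$ count the walks from $x$ to $y$ whose nodes after the first have the same colors as on this path. Repeatedly summing over the midpoint writes it as an expression of depth $O(\log A)$ and degree $O(A)$. For distinct $u,v\in V$, let $e_{uv}(y,z)$ be $M(y,z)$ if $uv\in E$, and $1-M(y,z)-[y=z]$ otherwise. Define
$$f=\mathrm{ok}\cdot\sum_x\ \prod_{u\ne v}\ \sum_{y,z}\mathrm{walk}_u(x,y)\,\mathrm{walk}_v(x,z)\,e_{uv}(y,z).$$
This expression has depth $O(\log A)$ and degree $N^{O(1)}$. It is nonnegative, and it is positive on our coloring of $G$.

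Suppose that it is positive on a coloring of $G'$, and take an $x$ that contributes. Since $\mathrm{ok}=1$, each $u$ has a unique $\phi(u)$ with $\mathrm{walk}_u(x,\phi(u))>0$. The factors $e_{uv}$ make $\phi$ injective and make it preserve both edges and non-edges. As $G'$ has $A$ nodes, $\phi$ is an isomorphism. The theorem now follows from Lemmas \ref{lem:marker} and \ref{lem:stat}(a).
\end{proof}

\subsection{Mapping Planar Graphs with Few Agents}

\begin{theorem}[Planar Graphs]\label{thm:planar}
There is a constant $c_3$ such that, if $G$ is connected and planar and $n\ge c_3\log^2A$, then Algorithm \ref{alg} with $t=2N4^N$ maps $G$. The agent need not know that $G$ is planar.
\end{theorem}
\begin{proof}
Grohe and Kiefer \cite[Theorem 2]{gk} proved that every planar graph with $A$ nodes is identified, among all graphs, by a counting logic sentence of depth $O(\log A)$. Apply Corollary \ref{cor:logic} with $q=1$, for which the first term of \eqref{eq:budget} vanishes.
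\end{proof}

\section{Limits of Random-Walk-Based Mapping}\label{sec:lower}

We now show that, in the worst case, neither the linear population nor the exponential time can be avoided.

\begin{theorem}[Population and Time Lower Bounds]\label{thm:lower}
There is a constant $c_4>0$ such that, for infinitely many $A$, there are non-isomorphic connected $6$-regular graphs $G_0,G_1$ with $A$ nodes that satisfy the following for all $t$.
\begin{enumerate}
\item[(a)] If $n\le c_4A$, then $\R_t(G_0,n)=\R_t(G_1,n)$.
\item[(b)] If $n\le2^{c_4A}$, then these distributions are within total variation distance $t\cdot2^{-c_4A^2}$.
\end{enumerate}
Both statements remain true if $a$ sees the identities of the agents it meets and chooses adaptively in which rounds to move.
\end{theorem}

We use the graphs of Cai, F\"urer, and Immerman \cite{cfi}, in F\"urer's form \cite{furer}. The two graphs differ by one parity defect, which can be moved around by relabeling nodes. As in the pebble game arguments of those papers, we keep the defect away from the places where it could be noticed. The new point is that a wandering agent carries no information about it once it has used two different edges.

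\subsection{The Two Graphs}

Let $B$ be a connected $3$-regular edge expander with $A/4$ nodes and girth at least $5$. Random $3$-regular graphs provide these for all large $A$ divisible by $8$ \cite{bollobas}. By expansion, there is a constant $\kappa>0$ such that deleting any set of at most $\kappa A$ nodes leaves a \emph{giant} component, containing more than half of the nodes of $B$. Fix a node $v^*$ of $B$.

The nodes of $G_i$ are the pairs $(v,x)$, where $v$ is a node of $B$ and $x$ assigns bits to the three edges at $v$. The bits must sum to $i\cdot[v=v^*]$ modulo $2$. We join $(u,x)$ and $(v,y)$ when $e=uv$ is an edge of $B$ and $x_e=y_e$. The four nodes over $v$ form its \emph{fiber}. Both graphs are $6$-regular.

Two nodes in the same fiber have exactly two common neighbors, so both graphs are connected. By the girth condition, two nodes in different fibers have at most one. So any isomorphism maps fibers to fibers. In $G_0$, the zero vectors select one node per fiber so that the selections in adjacent fibers are adjacent. In $G_1$ there is no such selection: summing its parity constraints would count each edge twice and give $0=1$. Hence $G_0\not\cong G_1$.

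\subsection{Hiding the Defect}

A lazy walk on $G_i$ projects to a lazy walk on $B$. A \emph{lift} of a walk on $B$ is a walk on $G_i$ that projects to it. Let $m=\lfloor\kappa A/4\rfloor$ and $h=\lceil\kappa A/8\rceil$. An agent other than $a$ is \emph{stale} at time $r\ge m$ if it used at most one distinct edge of $B$ between times $r-m$ and $r$. The projected walks of the other agents are \emph{good} if fewer than $h$ agents are stale at each time up to $t$.

\begin{lemma}[Lifting All Meetings]\label{lem:lift}
Let $A$ be large. Fix good walks on $B$ for the other agents and any walk on $B$ for $a$. These walks have lifts to $G_1$ in which $a$ meets an agent whenever they meet in $B$.
\end{lemma}
\begin{proof}
Let $S_r$ consist of the nodes that $a$ visits at times $\max(0,r-m),\dots,r$, together with all nodes within distance $1$ of an agent that is stale at time $r$. Then $|S_r|\le m+1+4(h-1)\le\kappa A$.

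Choose $z_0$ in the giant component of $B-S_0$. Let $g_0\in\mathbb F_2^{E(B)}$ be the indicator of a path from $v^*$ to $z_0$. The giant components of $B-S_r$ and $B-S_{r+1}$ intersect. So we can join $z_r$ to a node $z_{r+1}$ of the second component by a path that avoids $S_r$. Let $g_{r+1}$ be $g_r$ plus the indicator of this path. Write $g_r|_v$ for the restriction of $g_r$ to the edges at $v$. The bits of $g_r|_v$ sum to $[v=v^*]+[v=z_r]$. Therefore
\begin{equation}\label{eq:gauge}
v\in S_r\quad\Longrightarrow\quad (v,g_r|_v)\text{ is a node of }G_1\ \text{ and }\ g_{r+1}|_v=g_r|_v.
\end{equation}

When $a$ is at $v$ at time $r$, lift it to $(v,g_r|_v)$. By \eqref{eq:gauge}, this is a walk on $G_1$. Give each other agent the same lift whenever it meets $a$. Before its first meeting and after its last, or if it has none, lift it arbitrarily. It remains to fill the gap between consecutive meetings, say at $u$ at time $r$ and at $u'$ at time $r'$.

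Suppose that the agent uses at least two distinct edges in this interval. Then some two consecutive steps use different edges. Cut the sequence of steps between these two. Assign to every step before the cut the bit that $g_r$ gives to the first edge used. Assign to every step after the cut the bit that $g_{r'}$ gives to the last edge used. At each intermediate visit to a node, the entering and leaving steps prescribe at most two of the three bits, and they do not conflict. A remaining bit can be chosen to fix the parity.

Suppose instead that the agent uses at most one edge. Then $u\in S_i$ for all $r\le i\le r'$. For $i\le r+m$, this is because $a$ visited $u$ at time $r$. For larger $i$, it is because the agent is stale and within distance $1$ of $u$. By \eqref{eq:gauge}, $g_{r'}|_u=g_r|_u$. If the agent never moves, its two prescribed lifts are thus equal. If it moves along an edge $e$, assign the bit $g_r(e)=g_{r'}(e)$ to all of its steps and continue as before.
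\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
The projected walks have the same distribution in both graphs. Given them, the actual walks are uniformly distributed over all lifts, since each start is uniform in its fiber and each step chooses uniformly between two nodes.

Suppose that the projected walks of the other agents are good. Adding the bit vectors from Lemma \ref{lem:lift} is a bijection from lifts in $G_0$ to lifts in $G_1$. Whenever $a$ shares a fiber with another agent, the same vector is added to both. So the bijection preserves exactly which agents $a$ meets in each round.

Thus, given good walks of the others, the observations have the same distribution in the two graphs for every fixed sequence $b_1,\dots,b_t$. The same holds for adaptive choices, because the strategy contributes the same factor to the probability of a transcript in both graphs. The total variation distance is therefore at most the probability that the walks are not good.

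If $n<h$, the walks are always good, which proves (a). For (b), in any two consecutive rounds an agent uses two different edges of $B$ with probability $2/27$, whatever happened before. The agents are independent, so the walks fail to be good with probability at most
$$t\cdot\left(n\,(25/27)^{\lfloor m/2\rfloor}\right)^h.$$
Since $m$ and $h$ are $\Theta(A)$, this is at most $t\cdot2^{-c_4A^2}$ when $c_4$ is small enough and $n\le2^{c_4A}$.
\end{proof}

\section{Discussion and Future Work}\label{sec:future}

The encounter rate measures density. The timing of the same encounters, together with the agent's own pauses, determines the whole graph once the density is a large enough constant. Several questions remain.

\subsection{Extensions to Our Model}
Rewinding uses that $P$ is invertible, that counts are exact, and that the agent knows when it moved. We do not know whether Theorem \ref{thm:main} holds for holding probability $1/2$ on bipartite graphs. We also do not know whether it holds for an agent that senses only whether it is alone, or for one that is unaware of its own steps.

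\subsection{Sharper Bounds}
Our value of $c_1$ exceeds $2^{400}$, and we have made no attempt to reduce it. It would be interesting to know whether density $1$ suffices. For bounded degree graphs at a sufficiently large constant density, with $N=O(A)$, the logarithm of the optimal worst-case time lies between $\Omega(A^2)$ and a polynomial in $A$. For general graphs at constant density, we leave open whether the doubly exponential time can be avoided.

\end{document}
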